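# Accelerated Barzilai–Borwein Methods without Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The A²GD method of Xu and Chen combines momentum with Barzilai–Borwein-type steps and calls a line search only when an accumulated Lyapunov perturbation is positive. Its authors ask for a bound on the number of calls. We show that A²GD can call the line search at every second iteration forever. We then show that the line search can be removed. A closed-form secant rule, with no rejected steps and no cap on step growth, converges at the optimal accelerated order on every smooth strongly convex function. If the Hessian is continuous, the rule eventually uses only the last two secants, and the exponent of the rate doubles. All bounds are independent of the dimension.

## 1 Introduction

We consider
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is $\mu$-strongly convex and $L$-smooth. The lower bound $\mu>0$ is given, $L$ is unknown, and $\kappa=L/\mu$.

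Secant step sizes follow the local curvature at almost no cost. Combining them with acceleration raises two difficulties.

- **Stability.** A secant measures curvature on the previous step. It can underestimate the curvature on the next one by a factor of $\kappa$, and momentum carries the error forward.
- **Safeguards.** A line search discards gradient evaluations, while a cap on step growth overrides the secant step.

**Adaptive step sizes.** The Barzilai–Borwein (BB) method (Barzilai and Borwein, 1988) converges on strictly convex quadratics (Raydan, 1993; Dai and Liao, 2002), also in Hilbert spaces (Azmi and Kunisch, 2020). Its worst-case rate is not accelerated (Yang and Yuan, 2026), and it can fail to converge on strongly convex functions (Burdakov et al., 2019).

**Backtracking line search.** BB is usually globalized by a nonmonotone line search (Raydan, 1997). Accelerated methods with backtracking attain the optimal order $\sqrt\kappa\log(1/\varepsilon)$ (Nesterov, 2013; Lan et al., 2023). The A²GD method (Xu and Chen, 2026) takes secant steps inside an accelerated scheme and backtracks only when a weighted sum of Lyapunov perturbations is positive. Xu and Chen observe few activations, nearly all of them early, and leave a bound open.

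**Line-search free methods.** The methods of Malitsky and Mishchenko (2020), Li and Lan (2023), Zhou et al. (2024), Suh and Ma (2025), and Borodich and Kovalev (2025) avoid backtracking by restricting the ratio of consecutive steps. Zhang and Yan (2026) prove eventual linear convergence for accelerated methods of this type. Cavalcanti et al. (2025) use a running maximum of secant curvatures as a heuristic, but their analysis assumes a known bound on $L$.

### Contribution

- We give a secant rule that needs one evaluation of $(f,\nabla f)$ per iteration and has complexity $O(\sqrt\kappa\,[\log(1/\varepsilon)+\log^2(2\kappa)])$ (Theorem 3.3). To our knowledge, it is the first BB-type method with a global accelerated rate that uses neither a line search nor a growth cap.
- We prove that two secants suffice to stabilize momentum on every strictly convex quadratic, and near the minimizer whenever the Hessian is continuous (Theorem 3.2). For Lipschitz Hessians, our rule reduces to the two-secant step after $\tilde O(\sqrt\kappa)$ iterations.
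- We answer the question of Xu and Chen in the negative: A²GD can have $N/2$ activations in $N$ iterations, for all even $N$, on one fixed function in the plane (Theorem 4.1). With two small changes to A²GD and a continuous Hessian, activations are confined to an initial phase (Theorem 4.2).

**Limitations and extensions.** We do not adapt $\mu$. As in the linear-rate analysis of A²GD, a valid lower bound is an input. The secant curvature is multiplied by a fixed factor $\theta>1$, which may be arbitrarily close to one. The additive term $\sqrt\kappa\log^2(2\kappa)$ may not be sharp, and we report no experiments. We do not determine whether unmodified A²GD has finitely many activations on $C^2$ functions.

**Background on convex functions.** Let $\mathcal S_{L,\mu}$ be the class above, $x^\star$ the minimizer, and
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle.$$
For iterates $x_k$, write
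$$g_k=\nabla f(x_k),\quad s_k=x_{k+1}-x_k,\quad G_k=\tfrac12\|g_{k+1}-g_k\|^2,\quad D_k=D_f(x_k,x_{k+1}).$$
The standard Bregman bounds give
$$\mu D_k\le G_k\le LD_k.\tag{1}$$
For a quadratic, $D_k/G_k$ is the short BB step.

Throughout, $\theta\in(1,2]$ is fixed and $\tau=\log(2\kappa)$. Constants in complexity bounds depend only on $\theta$ unless stated otherwise.

## 2 Adaptive Gradient Descent without Line Search

The main idea is already visible for $x_{k+1}=x_k-g_k/L_k$. Put $E_k=f(x_k)-f(x^\star)$. Then
$$E_{k+1}-E_k=\frac{G_k}{L_k}-D_k-\frac{\|g_k\|^2+\|g_{k+1}\|^2}{2L_k}.$$
Since $\|g_{k+1}\|^2\ge2\mu E_{k+1}$, we obtain, with $\alpha_k=\mu/L_k$,
$$(1+\alpha_k)E_{k+1}\le E_k+\frac{G_k}{L_k}-D_k.\tag{2}$$

Let $A_k=\prod_{i<k}(1+\alpha_i)$. Xu and Chen observe that the perturbations in (2) need to be controlled only through their sum with weights $A_i$. We use that sum to compute the step. The constant curvature that would have made it vanish is $\sum A_iG_i/\sum A_iD_i$, a BB quotient with an accumulated numerator and denominator.

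To let this quotient forget its early terms, we add a fictitious secant of curvature $\mu/2$ and slowly increasing weight. Assuming $g_0\ne0$, set
$$\rho_0=\frac{\|g_0\|^2}{\mu},\qquad \rho_k=\rho_0\exp\sqrt{\log A_k},$$
$$U_k=\frac\mu2\rho_k+\sum_{i<k}A_iG_i,\qquad V_k=\rho_k+\sum_{i<k}A_iD_i.$$
Our rule is
$$\boxed{\;L_k=\theta\max\Big\{\ell_k,\frac{U_k}{V_k}\Big\},\qquad \ell_k=\frac{G_{k-1}+G_{k-2}}{D_{k-1}+D_{k-2}}.\;}\tag{3}$$
Terms with negative index are zero, and $0/0$ is read as $\mu$. By (1), $\theta\mu\le L_k\le\theta L$.

Rule (3) does not prevent unstable steps. Instead, it ensures that they increase $U_k$ by a larger factor than they increase $A_kE_k+V_k$. Since $U_k\le LV_k$, their total effect is limited.

**Lemma 2.1.** Let $E_k,\alpha_k,G_k,D_k\ge0$ satisfy (1), (2) and
$$E_0\le\rho_0,\qquad G_k\le5\kappa^4\mu E_k.\tag{4}$$
Suppose $L_k\ge\theta U_k/V_k$ for all $k$. Then
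$$A_kE_k+V_k\le\rho_0\Big(4\kappa\exp\sqrt{\log A_k}\Big)^{\Lambda},\qquad \Lambda=1+\frac{\theta\,(1+\log(21\kappa^4))}{\theta-1}.\tag{5}$$
In particular,
$$E_k\le e^{O(\tau^2)}\rho_0A_k^{-1/2}.\tag{6}$$

*Proof.* Put $Z_k=A_kE_k+V_k$, $u_k=A_kG_k/U_k$, and $\delta_k=\rho_{k+1}-\rho_k\ge0$. Multiply (2) by $A_k$ and use $A_kG_k/L_k\le u_kV_k/\theta$. This gives
$$Z_{k+1}\le(1+u_k/\theta)Z_k+\delta_k,\qquad U_{k+1}=(1+u_k)U_k+\tfrac\mu2\delta_k.\tag{7}$$
Since $Z_0\le2\rho_0=4U_0/\mu$, induction gives $Z_k\le4U_k/\mu$. Hence (4) implies $u_k\le20\kappa^4$.

Because $Z_k\ge\rho_k$, (7) also gives $Z_{k+1}/\rho_{k+1}\le(1+u_k/\theta)Z_k/\rho_k$. Therefore
$$Z_k\le2\rho_k\prod_{i<k}(1+u_i/\theta),\qquad U_k\ge\frac{\mu\rho_0}{2}\prod_{i<k}(1+u_i).$$
Combining these bounds with $U_k\le LV_k\le LZ_k$ yields
$$\prod_{i<k}\frac{1+u_i}{1+u_i/\theta}\le\frac{4\kappa\rho_k}{\rho_0}.\tag{8}$$

For $u\ge0$, the inequalities $\log t\ge1-1/t$ and $\log(1+u)\le u$ give
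$$\log\frac{1+u}{1+u/\theta}\ge\frac{\theta-1}{\theta}\,\frac u{1+u},\qquad \log(1+u)\le\big(1+\log(1+u)\big)\frac u{1+u}.$$
As $1+u_i\le21\kappa^4$, it follows that
$$\log(1+u_i/\theta)\le(\Lambda-1)\log\frac{1+u_i}{1+u_i/\theta}.$$
By (8), $Z_k\le2\rho_k(4\kappa\rho_k/\rho_0)^{\Lambda-1}$, which implies (5). Finally, (6) follows from $\Lambda=O(\tau)$ and $\Lambda\sqrt{\log A_k}\le(\Lambda^2+\log A_k)/2$. ∎

**Theorem 2.2.** For $f\in\mathcal S_{L,\mu}$, gradient descent with (3) reaches $E_k\le\varepsilon E_0$ within $O(\kappa[\log(1/\varepsilon)+\tau^2])$ iterations.

*Proof.* We have $E_0\le\rho_0\le2\kappa E_0$ and $G_k\le\kappa^2\|g_k\|^2/2\le\kappa^3\mu E_k$. Apply (6) with $\log A_k\ge k/(4\kappa)$. ∎

**Remark 2.3.** The idea of letting an instability correct the parameter that caused it is familiar from adaptive control (Goodwin et al., 1980) and AdaGrad-type methods (Levy et al., 2018). Unlike an AdaGrad step, the step in (3) can increase again.

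## 3 Adaptive Accelerated Gradient Descent without Line Search

We use the same iteration as A²GD, namely the HNAG scheme of Chen and Luo (2019):
$$\begin{aligned}
(1+\alpha_k)x_{k+1}&=x_k+\alpha_ky_k-g_k/L_k,\\
(1+\alpha_k)y_{k+1}&=y_k+\alpha_kx_{k+1}-(\alpha_k/\mu)g_{k+1},
\end{aligned}\qquad \alpha_k=\sqrt{\mu/L_k}.\tag{9}$$
From now on, $A_k$ is formed from these $\alpha_k$, and
$$E_k=f(x_k)-f(x^\star)+\frac\mu2\|y_k-x^\star\|^2.$$
The following identity is due to Xu and Chen. Appendix A gives a short proof.

**Lemma 3.1.** Define
$$b_k=\frac{G_k}{L_k}-D_k-\frac{\|g_k\|^2}{2L_k}-\frac{\mu\alpha_k(1+\alpha_k)}2\|x_{k+1}-y_{k+1}\|^2.$$
Then
$$(1+\alpha_k)E_{k+1}-E_k=b_k-\alpha_k\Big(D_f(x^\star,x_{k+1})-\frac\mu2\|x_{k+1}-x^\star\|^2\Big).$$
In particular, (2) holds.

The hypotheses (4) also hold. If $y_0=x_0$, then $E_0\le\rho_0\le2\kappa E_0$. For any $L_k\ge\mu$, (9) gives
$$\|s_k\|\le(1+\kappa)\|x_k-x^\star\|+\|y_k-x^\star\|.$$
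Thus $\|s_k\|^2\le10\kappa^2E_k/\mu$ and $G_k\le5\kappa^4\mu E_k$. We will also use
$$\frac1{4\sqrt\kappa}\le\log(1+\alpha_k)\le\log2\qquad\text{when }\mu\le L_k\le3L.\tag{10}$$

The next result concerns the two-secant quotient $\ell_k$ alone. An oscillating eigencomponent can be at a turning point and so be invisible in one secant. It cannot be invisible in two consecutive secants. A step is therefore unstable for a part of the spectrum only when the whole error is controlled by lower eigencomponents.

**Theorem 3.2.** For $\eta\in(0,1/16]$ there is $C=C(\theta,\eta)$ such that the following holds with $K=e^{C\tau^2}$. Let $f\in\mathcal S_{L,\mu}$, and let $H$ be symmetric with $\mu I\preceq H\preceq LI$. Suppose that $\nabla f(x)-H(x-x^\star)$ is $(\mu/K)$-Lipschitz on a ball centered at $x^\star$ that contains $x_k$ for all $k\ge k_0$. If (9) is run with any parameters satisfying $\theta\ell_k\le L_k\le3L$, then
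$$E_k\le K\,(A_{k_0}/A_k)^{2-8\eta}E_{k_0}\qquad(k\ge k_0).$$

The proof is in Appendix B. For a quadratic, the ball can be all of $\mathbb R^d$. Thus the rule $L_k=\theta\ell_k$ by itself has complexity $O(\sqrt\kappa[\log(1/\varepsilon)+\tau^2])$ on quadratics. For general functions we use (3).

> **Algorithm 1: Accelerated BB method**
>
> **Input:** $x_0$, $\mu$, $\theta$. Set $y_0=x_0$ and $A_0=1$.
>
> **For** $k=0,1,\dots$
> 1. Compute $L_k$ from (3) and set $\alpha_k=\sqrt{\mu/L_k}$.
> 2. Compute $x_{k+1}$ from (9), and evaluate $f(x_{k+1})$ and $g_{k+1}$.
> 3. Compute $y_{k+1}$ from (9).
> 4. Update the scalars $A_{k+1},\rho_{k+1},U_{k+1},V_{k+1},\ell_{k+1}$.

When $f$ is $C^2$ near $x^\star$, let $L_\star$ be the largest eigenvalue of $\nabla^2f(x^\star)$. Take $K$ from Theorem 3.2 with $\eta=1/16$, and choose $r>0$ such that
$$\|\nabla^2f(x)-\nabla^2f(x^\star)\|\le\mu/K\qquad\text{for }\|x-x^\star\|\le r.$$
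Put $\omega=\log(1+\rho_0/(\mu r^2))$. If the Hessian is $M$-Lipschitz, one can take
$$\omega=O\big(\tau^2+\log(1+M\|g_0\|/\mu^2)\big).$$

**Theorem 3.3.** For every $f\in\mathcal S_{L,\mu}$ and every starting point, Algorithm 1 has the following properties.

1. **Global acceleration.** Bound (5) holds. In particular, $E_k\le A_k^{-1+o(1)}$, and $E_k\le\varepsilon E_0$ after
$$O\big(\sqrt\kappa\,[\log(1/\varepsilon)+\tau^2]\big)$$
evaluations of $(f,\nabla f)$.
2. **Local curvature.** If $L'\ge\mu$ and $G_k\le L'D_k$ for all large $k$, then $L_k\le\theta L'$ for all large $k$.
3. **Pure secant steps.** If $f$ is $C^2$ near $x^\star$, then $L_k=\theta\ell_k$ at every iteration after the first $O(\sqrt\kappa\,\tau^2(\tau^2+\omega))$. Moreover, $E_k\le A_k^{-2+o(1)}$ and
$$\limsup_{k\to\infty}E_k^{1/k}\le\Big(1+\sqrt{\mu/(\theta L_\star)}\Big)^{-2}.$$

*Proof.* Part 1 follows from Lemmas 2.1 and 3.1 and from (10).

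For part 2, we have $\ell_k\le L'$ for large $k$. Also, $U_k-L'V_k$ is at most a constant minus $\mu\rho_k/2$, and $\rho_k\to\infty$.

For part 3, we use $\|x_k-x^\star\|^2\le2E_k/\mu$. By (6) and (10), there is $k_0$ with $\log A_{k_0}=O(\tau^2+\omega)$ such that $\|x_k-x^\star\|\le r$ for all $k\ge k_0$. Theorem 3.2 with $\eta=1/16$ gives
$$A_iE_i\le KA_{k_0}E_{k_0}(A_{k_0}/A_i)^{1/2}\qquad(i\ge k_0).$$
Summing with (10),
$$\sum_{i\ge k_0}A_iE_i\le e^{O(\tau^2)}A_{k_0}E_{k_0}.\tag{11}$$
Consequently, (4) and (5) imply
$$\sum_{i\ge0}A_iG_i\le LV_{k_0}+5\kappa^4\mu\sum_{i\ge k_0}A_iE_i\le\mu\rho_0\exp O\big(\tau\sqrt{\tau^2+\omega}\big).$$

Once $\mu\rho_k/2$ exceeds the right side, we have $U_k/V_k\le\mu\le\ell_k$, and so $L_k=\theta\ell_k$. This holds as soon as $\log A_k$ exceeds a constant multiple of $\tau^2(\tau^2+\omega)$. Now (10) gives the iteration bound.

For every $\eta$, Theorem 3.2 applies from some index onward. Hence $E_k\le A_k^{-2+o(1)}$.

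Finally, let $H=\nabla^2f(x^\star)$ and $\delta\in(0,1)$. For large $k$,
$$2G_k\le(1+\delta)^2\|Hs_k\|^2,\qquad 2D_k\ge(1-\delta)\langle s_k,Hs_k\rangle.$$
Part 2 then gives $\limsup L_k\le\theta L_\star$, which proves the last claim. ∎

As $\theta\to1$, the rate in part 3 agrees to first order in $\sqrt{\mu/L_\star}$ with the rate $(1-\sqrt{\mu/L_\star})^2$ of the triple momentum method (Van Scoy et al., 2018) tuned to the unknown local constant $L_\star$.

**Remark 3.4 (Composite problems).** Let $f=h+\Psi$, where $h\in\mathcal S_{L,\mu}$ and $\Psi$ is proper, closed and convex. The proximal form of (9) satisfies (2), with $G_k,D_k$ formed from $h$ (Xu and Chen, 2026, Appendix C). Nonexpansiveness of the proximal map gives
$$\|x_{k+1}-x^\star\|\le\kappa\|x_k-x^\star\|+\|y_k-x^\star\|.$$
Thus (4) holds with $\rho_0=\|\nabla h(x_0)+q_0\|^2/\mu$ for any $q_0\in\partial\Psi(x_0)$. The global bounds (5) and (6) carry over.

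## 4 The Number of Line-Search Activations

We now return to A²GD, started with its convexity estimate at the lower bound $\mu$, where that estimate then stays. It uses (9) and the accumulated perturbation
$$p_k=\frac{p_{k-1}+b_k}{1+\alpha_k},\quad p_{-1}=0,\qquad\text{so that}\qquad A_{k+1}p_k=\sum_{i\le k}A_ib_i.$$
If $p_k>0$, the line search is activated: the trial is discarded and repeated with $L_k=3G_k/D_k$. Otherwise the step is accepted and $L_{k+1}=G_k/D_k$.

**Theorem 4.1.** There are $L<\infty$, $f\in\mathcal S_{L,1}$ on $\mathbb R^2$, and inputs $x_0,y_0,L_0$ for which A²GD activates its line search at every even iteration.

Appendix C gives the construction. It rules out any bound on the activations that is independent of the accuracy, or sublinear in the number of iterations. Function values decrease strictly along this orbit, so the monotonicity and restart heuristics of A²GD never intervene.

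This function has no Hessian at its minimizer. With a continuous Hessian, Theorem 3.2 yields the behavior reported by Xu and Chen for a close variant of their method. The variant has a positive tolerance in its trigger, in the spirit of Li and Fukushima (2000).

**Theorem 4.2.** Modify A²GD so that its first trial at iteration $k$ is $L_k=\theta\ell_k$, and a trial is rejected only if $A_{k+1}p_k>\rho_k$. Start from $y_0=x_0$. Then $E_k\le2\rho_k/A_k$ for every $f\in\mathcal S_{L,\mu}$. If $f$ is $C^2$ near $x^\star$, all activations occur within the first $O(\sqrt\kappa\,(\tau^4+\omega))$ iterations.

*Proof.* Since $\rho_k$ increases, a rejection implies $b_k>0$, and hence $L_k<G_k/D_k\le L$. Each rejection at least triples $L_k$. So backtracking terminates, and $\theta\ell_k\le L_k\le3L$ throughout. Summing Lemma 3.1 with weights $A_k$ gives $A_kE_k\le E_0+\rho_k\le2\rho_k$.

In the $C^2$ case, the iterates therefore stay within distance $r$ of $x^\star$ from an index $k_0$ with $\log A_{k_0}=O(1+\omega)$. Theorem 3.2 again gives (11).

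By (4), every trial at iteration $i$, accepted or not, satisfies $b_i\le G_i/\mu\le5\kappa^4E_i$. Thus every trial at an iteration $k\ge k_0$ satisfies
$$A_{k+1}p_k\le\rho_{k_0}+5\kappa^4\sum_{i\ge k_0}A_iE_i\le e^{O(\tau^2)}\rho_{k_0}.$$
No rejection is possible once $\sqrt{\log A_k}\ge\sqrt{\log A_{k_0}}+O(\tau^2)$. Apply (10). ∎

## Appendix A: The Lyapunov Identity

Normalize $\mu=1$, $x^\star=0$ and $f(0)=0$. Drop the index $k$, mark index $k+1$ by $+$, and put $v=y^+-x^+$. Scheme (9) gives
$$y=y^++\alpha(v+g^+),\qquad x-x^+=-\alpha(1+\alpha)v+\alpha^2(g-g^+).$$
Insert these into $E=f(x^+)+\langle g^+,x-x^+\rangle+D+\frac12\|y\|^2$. The terms in $\langle v,g^+\rangle$ cancel, leaving
$$E=E^++D+\alpha\langle y^+,v\rangle+\alpha\langle x^+,g^+\rangle+\frac{\alpha^2}2\big(\|v\|^2+\|g\|^2-2G\big).$$
Substituting
$$2\langle y^+,v\rangle=\|y^+\|^2+\|v\|^2-\|x^+\|^2,\qquad \langle x^+,g^+\rangle=f(x^+)+D_f(0,x^+)$$
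proves Lemma 3.1. ∎

## Appendix B: Stability of Two-Secant Steps

We prove Theorem 3.2. Induction up the spectrum comes from the analysis of BB without momentum (Raydan, 1993; Dai and Liao, 2002; Azmi and Kunisch, 2020). Subtracting the strongly convex part from the energy is used in analyses of triple momentum and by Chen and Xu (2025).

Normalize $\mu=1$ and $x^\star=0$. Shift the index and rescale the weights so that $k_0=0$ and $A_0=1$. Put $\delta=1/K\le1$ and $a_k=1+\alpha_k$. Write $X\lesssim Y$ when $X\le(2\kappa)^cY$ with $c$ depending only on $\theta,\eta$. These constants do not depend on $K$, which is chosen last.

For $z=(x,y)$, define
$$|z|^2=\langle x,(H-I)x\rangle+\eta^2\|x\|^2+\|y\|^2.$$
The quantities $|z_k|^2$, $\|x_k\|^2+\|y_k\|^2$ and $E_k$ bound one another in the sense of $\lesssim$. Spectral projections of $H$, applied to both components, are orthogonal in this norm. Also $1\le\alpha_k^{-1}\le\sqrt{3\kappa}$.

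**Step 1: Eigencomponents below $L_k$ contract.** Let $T_k$ be the linear map obtained from (9) by replacing $\nabla f(x)$ with $Hx$. Since $\|\nabla f(x)\|\le\kappa\|x\|$ and $\|\nabla f(x)-Hx\|\le\delta\|x\|$ on the ball,
$$|z_{k+1}|\lesssim|z_k|,\qquad |z_{k+1}-T_kz_k|\lesssim\delta|z_k|.\tag{12}$$

For an eigenvalue $\lambda$ of $H$, put $\nu=\lambda-1$ and $t=\lambda/L_k=\alpha^2\lambda$. On the corresponding coordinate, $T_k$ acts by
$$ax^+=(1-t)x+\alpha y,\qquad ay^+=y-\alpha\nu x^+.$$
Square the second equation and eliminate $\alpha y$ from the cross term using the first. This gives
$$a^2\big(\nu(x^+)^2+(y^+)^2\big)=\nu x^2+y^2-\nu\big((1-t)(x-x^+)^2+tx^2\big).$$
If $t\le1$, the subtracted term is nonnegative. In that case Cauchy–Schwarz also gives
$$a^2\eta^2(x^+)^2\le(1+\eta\alpha)(\eta^2x^2+\eta\alpha y^2).$$
Adding the two bounds shows that
$$a_k|QT_kz|\le(1+\eta\alpha_k)|Qz|\tag{13}$$
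whenever $Q$ projects onto eigenvalues at most $L_k$.

**Step 2: Two secants control the state.** Put $v_k=y_k-x_k$. Scheme (9) implies
$$a_ks_k=\alpha_kv_k-\alpha_k^2g_k,\qquad a_kv_{k+1}=s_k/\alpha_k-\alpha_k(g_{k+1}-g_k).$$
The second identity gives $\|v_{k+1}\|\lesssim\|s_k\|$. The first identity and strong convexity then give
$$\|x_{k-1}\|\le\|g_{k-1}\|\lesssim\|s_{k-2}\|+\|s_{k-1}\|.$$
Since $x_k=x_{k-1}+s_{k-1}$ and $y_k=x_k+v_k$, we obtain
$$|z_k|\lesssim\|s_{k-2}\|+\|s_{k-1}\|\q\quad(k\ge2).\tag{14}$$

**Step 3: Long steps occur only when lower components control the error.** Let $\lambda_j=\theta^{j/2}$, and let $Q_j$ project onto eigenvalues strictly below $\lambda_j$. Then $Q_0=0$, and $Q_J=I$ for some $J=O(\tau)$. We claim that, for $k\ge2$,
$$L_k<\lambda_{j+1}\quad\Longrightarrow\quad|z_k|\lesssim\max_{k-2\le i\le k}|Q_jz_i|.\tag{15}$$

The hypothesis on $f$ gives
$$2G_i\ge\|Hs_i\|^2-2\kappa\delta\|s_i\|^2,\qquad 2D_i\le\langle s_i,Hs_i\rangle+\delta\|s_i\|^2.$$
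In the following sums, $i\in\{k-2,k-1\}$. Since $\sum(G_i-\ell_kD_i)=0$ and $\ell_k\le\kappa$,
$$\sum\langle s_i,H(H-\ell_kI)s_i\rangle\le3\kappa\delta\sum\|s_i\|^2.$$

If $L_k<\lambda_{j+1}$, then $\ell_k<\lambda_j/\sqrt\theta$. Eigenvalues $\lambda\ge\lambda_j$ therefore satisfy $\lambda(\lambda-\ell_k)\ge c_0:=1-\theta^{-1/2}$. The remaining eigenvalues satisfy $\lambda(\lambda-\ell_k)\ge-\kappa^2$. Provided $3\kappa\delta\le c_0/2$, we get
$$\frac{c_0}2\sum\|s_i\|^2\le(\kappa^2+1)\sum\|Q_js_i\|^2.$$
Together with (14) and $s_i=x_{i+1}-x_i$, this proves (15).

**Step 4: Induction over the spectrum.** Set
$$w_k=\prod_{i<k}\frac{a_i}{1+2\eta\alpha_i}.$$
Then $1\le w_{k+1}/w_k\le2$. Moreover, $w_k\ge A_k^{1-4\eta}$, because $\log(1+\alpha)\ge\alpha/2$ on $[0,1]$.

Fix $N\ge2$ and let $m_j=\max_{k\le N}w_k|Q_jz_k|$, so that $m_0=0$. For a fixed $j<J$, put $e_k=w_k|Q_{j+1}z_k|$. By (12), $e_0,e_1,e_2\lesssim|z_0|$. For $2\le k<N$ there are two cases.

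- If $L_k<\lambda_{j+1}$, then (12) and (15) give $e_{k+1}\lesssim m_j$.
- If $L_k\ge\lambda_{j+1}$, then (12) and (13) give
$$e_{k+1}\le(1-\gamma_k)e_k+\zeta_k\le\max\{e_k,\zeta_k/\gamma_k\},$$
where $\gamma_k=\eta\alpha_k/(1+2\eta\alpha_k)$, $\gamma_k^{-1}\lesssim1$ and $\zeta_k\lesssim\delta m_J$.

Hence there is $B=(2\kappa)^c\ge1$, independent of $j$, $N$ and $\delta$, such that
$$m_{j+1}\le B\max\{|z_0|,\ m_j,\ \delta m_J\}.$$
Iterating in $j$ gives $m_J\le B^J\max\{|z_0|,\delta m_J\}$.

Since $\log B^J=O(\tau^2)$, we can choose $C$ so that $\delta B^J\le1/2$ and $3\kappa\delta\le c_0/2$. Then $m_J\le B^J|z_0|$. As $N$ was arbitrary,
$$E_k\lesssim B^{2J}A_k^{-2+8\eta}E_0.$$
Enlarging $C$ completes the proof. ∎

## Appendix C: An Orbit with Infinitely Many Activations

We prove Theorem 4.1. Let $\mu=1$ and $q=3/5$. We construct $f$ with $f(-qu)=q^2f(u)$ such that two iterations multiply $(x_k,y_k)$ by $-q$, restore the trial value $L_0$, and return the accumulated perturbation to zero.

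All accepted iterates lie on the horizontal axis, where $f(x,0)=x^2/2+\varphi(x)$. There (9) reads
$$x^+=(1-\alpha)x+\frac{\alpha\,(y-\alpha\varphi'(x))}{1+\alpha},\qquad y^+=\frac{y-\alpha\varphi'(x^+)}{1+\alpha}.$$

**The accepted steps.** Fix $x_0=35$, and treat $y_0$, $\gamma=\varphi'(x_0)$ and $\varphi_0=\varphi(x_0)$ as unknowns. First take a step with a small $\alpha_0=\beta$, along which $\varphi$ is affine. Then $G_0/D_0=1$, so the next step has $\alpha_1=1$. At its endpoint prescribe $\varphi'(x_2)=-q\gamma$ and $\varphi(x_2)=q^2\varphi_0$. We require
$$x_2=-qx_0,\qquad y_2=-qy_0,\qquad b_0+(1+\beta)b_1=0.\tag{16}$$

These equations depend continuously on $\beta\ge0$. The first two form a linear system in $(y_0,\gamma)$. At $\beta=0$ it is
$$y_0-\gamma=-42,\qquad 11y_0+3\gamma=0,$$
with unique solution $(-9,33)$. The third equation is affine in $\varphi_0$. At $\beta=0$ we have $b_0=0$ and
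$$G_1=5918.72,\qquad D_1=0.64\,(\varphi_0+612.5)+2284.8,$$
$$b_1=G_1-D_1-2312-696.96.$$
Its unique solution is $\varphi_0=364$, with $D_1=2909.76$. These decimals are exact. Thus (16) has a solution for all small $\beta>0$, converging to these values as $\beta\to0$. Also $x_1=x_0-44\beta+O(\beta^2)<x_0$.

Take the input $L_0=G_1/D_1$ and put $\hat\alpha=L_0^{-1/2}$. The first trial point is
$$\hat x=\frac{x_0+\hat\alpha y_0-\hat\alpha^2(x_0+\gamma)}{1+\hat\alpha}.$$
As $\beta\to0$, we have $\hat\alpha\to0.70115\ldots$ and $\hat x\to-2.786\ldots$. The latter limit lies strictly between $-35q^3=-7.56$ and $-35q^5=-2.7216$. So for small $\beta$, the point $\hat x$ is interior to $(-q)^3I$, where $I=[q^2x_0,x_1]$.

**The function on the axis.** On $[x_1,x_0]$, let $\varphi$ be affine with slope $\gamma$ and $\varphi(x_0)=\varphi_0$. At the left endpoint of $I$, prescribe the value $q^4\varphi_0$ and the slope $q^2\gamma$.

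As $\beta\to0$, the chord slope over $I$ tends to $14.144$. This lies strictly between the limiting endpoint slopes $11.88$ and $33$. We can therefore fill in $I$ with a continuous, strictly increasing $\varphi'$ consisting of two linear pieces.

Extend by $\varphi(-qx)=q^2\varphi(x)$ and $\varphi(0)=0$. Then $\varphi$ is convex, $\varphi'$ is Lipschitz, and $\varphi'(0)=0$. Moreover, $\varphi''\ge c>0$ almost everywhere on all the intervals $(-q)^jI$.

**The second coordinate.** Choose a smooth cutoff $\chi$ supported in the interior of $(-q)^3I$, with $\chi(\hat x)=1$. For $\Gamma,\epsilon,B>0$, put $\psi(x,\xi)=\Gamma\epsilon\,\chi(x)\sin(\xi/\epsilon)$ and
$$f(x,\xi)=\frac{x^2+\xi^2}2+\varphi(x)+\frac B2\xi^2+\sum_{j\in\mathbb Z}q^{2j}\psi\big((-q)^{-j}x,(-q)^{-j}\xi\big).$$
The summands have disjoint supports and uniformly bounded Hessians. Their sum is $O(x^2)$, with gradient $O(|x|)$. Hence $\nabla f$ is Lipschitz.

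Given $\Gamma$, first choose $\epsilon$ so that $|\psi_{xx}|\le c/2$. Then choose $B$ so large that $\nabla^2f$ has eigenvalues at least one almost everywhere. Thus $f\in\mathcal S_{L,1}$ for some finite $L$, and its minimizer is zero.

On the horizontal axis, the sum changes neither $f$ nor $\partial_xf$. The vertical derivative equals $\Gamma$ at $\hat x$ and vanishes at all accepted points.

**The run of A²GD.** Let $\hat G,\hat D,\hat b$ denote the quantities of the first trial. As $\beta\to0$, $\hat D$ stays between positive constants, and it does not depend on $\Gamma$. The vertical component of the trial value of $y$ is $-\hat\alpha\Gamma/(1+\hat\alpha)$. Therefore
$$\hat G=\frac{\Gamma^2}2+O(1),\qquad \hat b=\frac{\hat\alpha^2\Gamma^2}{2(1+\hat\alpha)}+O(1).$$
Choose $\Gamma$ so that $3\hat G/\hat D=\beta^{-2}$. For sufficiently small $\beta$ we have $\hat b>0$. The trial is rejected, and backtracking sets $\alpha_0=\beta$.

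The repeated step has $G_0=D_0$, so $b_0<0$ and it is accepted. The next step has $L_1=1$ and, by (16), $p_1=0$. It too is accepted, and it produces the next trial value $G_1/D_1=L_0$.

The state is now $-q$ times the initial state, with the same trial curvature and zero accumulated perturbation. Since $f(-qu)=q^2f(u)$, the two iterations repeat forever. ∎
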